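\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lbb}{\mathbb{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{hypT}{Assumptions (T)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

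\title{The Optimal Number of Auxiliary Variables for Coherent Risk Measures with a Convex Target Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A law-invariant coherent risk measure whose optimal transport representation has a convex target set is the value of a convex minimization problem over a function space. We ask how well this problem can be replaced by a convex one with $K$ real variables, in the style of the Rockafellar--Uryasev formula. For bounded losses, we prove that the optimal worst-case error is of order $p\log(L)\,K^{-3/2}$, where $L$ bounds the Lipschitz constant of the risk measure on $\Lbb^p$. The upper bound comes from an explicit space of potentials which does not depend on the target set. The lower bound holds for one explicit risk measure and against every jointly convex formula. It combines a reduction to low-rank matrix approximation with an identity for the Takagi function. In comparison, finitely supported targets cannot beat $K^{-1}$, while nonconvex formulas reach $K^{-2}$ for targets with bounded support.
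\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We study the size of minimization formulas for law-invariant coherent risk measures, which Bonalli, Bonnet-Weill and Pfeiffer \cite{BBP} call \emph{licorms}. Let $p\in[1,+\infty)$ have conjugate exponent $q$. These authors show that on a nonatomic probability space, the licorms on $\Lbb^p$ are the maps
\begin{equation}\label{eq:rho}
\rho_R(X)\triangleq\sup_{r\in R}\ \sup_{\pi\in\Pi(\P_X,r)}\int_{\R^2}xy\dd\pi(x,y).
\end{equation}
Here $\Pi(\P_X,r)$ is the set of couplings, and the \emph{target set} $R$ consists of probability measures on $\R_+$ with unit mean, whose $q$-norms are bounded by some number $L$. When $R$ is closed and convex, they also prove that
\begin{equation}\label{eq:dual}
\rho_R(X)=\inf_g\Big\{\E[g^*(X)]+\sigma_R(g)\Big\},
\qquad\text{where}\quad \sigma_R(g)\triangleq\sup_{r\in R}\int g\dd r .
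\end{equation}
This formula turns a risk-averse stochastic program into a single convex minimization, at the cost of an auxiliary variable $g$ which ranges over a function space.

Our question is how many real variables can take the place of $g$. We measure this by
\begin{equation}\label{eq:eK}
e_K(R)\triangleq\inf_{\ell}\ \sup_{0\le X\le1}\ \Big|\inf_{\theta\in\R^K}\E[\ell(\theta,X)]-\rho_R(X)\Big|,
\end{equation}
where $\ell$ runs over all jointly convex functions from $\R^K\times\R$ to $\R\cup\{+\infty\}$.

\begin{remark}[Three exact formulas]
The examples worked out in \cite{BBP} all satisfy $e_K(R)=0$ for a finite $K$. The Conditional Value at Risk needs one variable, with $\ell(\theta,x)=\theta+(x-\theta)_+/(1-\beta)$. Higher moment measures need two, since one may restrict \eqref{eq:dual} to $g(y)=\theta_1y+\theta_2y^q$. A convex target set carried by $K+1$ points needs at most $K$. The last example suggests treating a general target set by moving its mass to a grid. We shall see that this is not the best use of $K$ variables.
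\end{remark}

\paragraph*{Overview of contributions.} Let $L\ge2$ and $\Lambda\triangleq\lfloor p\log_2L\rfloor$. We prove that there are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:main}
c\,\frac{\Lambda}{K^{3/2}}\ \le\ \sup_{R}\,e_K(R)\ \le\ C\,\frac{\Lambda}{K^{3/2}}
\qquad\text{for all }K\ge48\Lambda^{4/3},
\end{equation}
where the supremum runs over the convex target sets with parameters $p$ and $L$. A small error $\eps$ thus costs about $(\Lambda/\eps)^{2/3}$ variables, whereas finitely supported targets require a number of points of order at least $\Lambda/\eps$.

The upper bound is Theorem \ref{thm:upper}. We restrict \eqref{eq:dual} to an explicit linear space of potentials, which depends only on $p$, $L$ and $K$. The resulting functional is again a licorm, and it never underestimates $\rho_R$.

The lower bound, Theorem \ref{thm:lower}, is the main contribution. It does not follow from estimates on linear approximation, because $\ell$ may be tailored to $R$ and need not come from a linear space of potentials. Such tailoring does help when $R$ is a singleton with bounded support, for which the error is $O(K^{-2})$. In Theorem \ref{thm:rank}, we show that any convex formula produces a low-rank matrix as soon as many potentials $g$ attain $\sigma_R(g)$ at the same many measures. We then build a target set for which this happens, although the potentials have a moving kink and the measures have an atom moving across it. The bound persists on large finite probability spaces, even if each scenario has its own function $\ell$.

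\paragraph*{Related works.} Formulas with one or two auxiliary variables go back to \cite{RU,BT,Krokhmal,Ahmadi}. For spectral risk measures, that is for singletons $R$, formula \eqref{eq:dual} appears in \cite{Pichler}. B\"auerle and Glauner \cite{BG} discretize it with an error bound, and step approximations of the spectrum are analyzed in \cite{LTX}. Exact representations as a minimal expected loss are studied in \cite{EMWW} and, through elicitation complexity, in \cite{FK}. We know of no earlier determination of the best error over all convex formulas of a given dimension.

The exponent $3/2$ is classical for linear approximation. It governs the Kolmogorov widths of the Sobolev class $W^2_1$ in the uniform norm, by work of Ismagilov, Gluskin, Maiorov and Kashin, see \cite{Ismagilov,Kashin,Pinkus}. Gopalan et al.\ \cite{Gopalan} obtain it, up to logarithms, for convex Lipschitz functions on an interval, and apply it to sufficient statistics for loss minimization. Our Proposition \ref{prop:approx} is a weighted version of this classical bound on the half-line. Its proof uses the usual splitting into dyadic levels and the finite-field construction of H\"ollig \cite{Hollig}, and we claim no novelty for that method. In the lower bound, the idea of extracting a matrix factorization from a lifted formulation is inspired by Yannakakis \cite{Yannakakis}. We also use a rounding step of Shapley--Folkman type, as in \cite{AE}, and the standard trace bound for the rank of a perturbed identity matrix, see \cite{Alon}.

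\paragraph*{Organization of the paper.} Section \ref{sec:prelim} fixes the setting. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:rank} contains the reduction to low-rank matrices, and Section \ref{sec:lower} applies it to an explicit target set. Section \ref{sec:examples} compares the rate with those of other approximation schemes.

\section{Preliminaries and definition of convex lifts}\label{sec:prelim}

\paragraph{Target sets.} The probability space is nonatomic, and $c,C$ denote positive absolute constants. For $r\in\Pcal(\R_+)$, we write $\E[r]$ for the mean, $F_r$ for the distribution function and $F_r^{-1}$ for the left-continuous quantile function. We let $\mathcal M_q(r)$ be the norm of $F_r^{-1}$ in $L^q(0,1)$. We fix $p\in[1,+\infty)$ and $L\ge2$, and keep the notation $\Lambda=\lfloor p\log_2L\rfloor\ge1$.

\begin{hypT}
The set $R\subset\Pcal(\R_+)$ is nonempty and convex, and each $r\in R$ satisfies $\E[r]=1$ and $\mathcal M_q(r)\le L$.
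\end{hypT}

Under these assumptions $\rho_R$ is an $L$-Lipschitz licorm on $\Lbb^p$, and the inner supremum in \eqref{eq:rho} equals $\chi_r(\P_X)\triangleq\int_0^1F_X^{-1}F_r^{-1}$, see \cite[Sections 2 and 3]{BBP}. We set
\[
\Ycal\triangleq[0,L],\quad u(y)\triangleq1+y\quad\text{if }p=1,
\qquad\quad
\Ycal\triangleq\R_+,\quad u(y)\triangleq1+y+(y/L)^q\quad\text{if }p>1.
\]
Every $r\in R$ is carried by $\Ycal$, and $\sigma_R(u)\le3$.

\paragraph{Potentials.} For a continuous function $v$ with $|v|/u$ bounded on $\Ycal$, let $v^*(x)\triangleq\sup_{y\in\Ycal}\{xy-v(y)\}$. Integrating the inequality $xy\le v^*(x)+v(y)$ gives
\begin{equation}\label{eq:weak}
\rho_R(X)\le\E[v^*(X)]+\sigma_R(v)\qquad\text{for all }X\in\Lbb^p.
\end{equation}
Let $\Gcal$ be the set of convex, nondecreasing, $1$-Lipschitz functions on $\R_+$ which vanish at $0$. We need the following variant of \cite[Theorem 5.1]{BBP}.

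\begin{lemma}[Duality for bounded losses]\label{lem:dual}
Suppose that Assumptions \textnormal{(T)} hold and that $0\le X\le1$. Then some $g\in\Gcal$ satisfies $\rho_R(X)=\E[g^*(X)]+\sigma_R(g)$.
\end{lemma}

\begin{proof}
For $r\in R$, define $g_r(y)\triangleq\int_0^yF_X^{-1}(F_r(z))\dd z$, with $F_X^{-1}(0)\triangleq0$. Then $g_r\in\Gcal$, and $F_X^{-1}(t)$ is a subgradient of $g_r$ at $F_r^{-1}(t)$ for each $t\in(0,1)$. Integrating Fenchel's equality yields $\E[g_r^*(X)]+\int g_r\dd r=\chi_r(\P_X)\le1$. Hence $g_r$ minimizes $\Phi(g,r)\triangleq\E[g^*(X)]+\int g\dd r$ over the set $\{g\in\Gcal:\E[g^*(X)]\le1\}$.

This set is convex. It is compact for locally uniform convergence by the Arzel\`a--Ascoli theorem and Fatou's lemma, since $g^*\ge0$. On it, $\Phi$ is finite, convex and lower semicontinuous in $g$, and affine in $r$. Fan's minimax theorem \cite{Fan} then gives $\min_g\sup_r\Phi=\sup_r\min_g\Phi=\rho_R(X)$.
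\end{proof}

\paragraph{Convex lifts.} We now name the formulas which appear in \eqref{eq:eK}.

\begin{definition}[Convex lifts]
A \emph{convex lift of dimension $K$} is a functional $X\mapsto\inf_{\theta\in\R^K}\E[\ell(\theta,X)]$, where $\ell\colon\R^K\times\R\to\R\cup\{+\infty\}$ is convex. A \emph{scenario-wise convex lift of dimension $K$} on $\R^n$ is a function
\[
x\longmapsto\inf_{\theta\in\R^K}\frac1n\sum_{i=1}^n\ell_i(\theta,x_i),
\]
where each $\ell_i\colon\R^K\times\R\to\R\cup\{+\infty\}$ is convex.
\end{definition}

We identify $x\in\R^n$ with a random variable taking the values $x_i$ on $n$ equally likely events. Convex costs and constraints on $\theta$ can be absorbed in the functions $\ell_i$. So can any number of variables that belong to a single scenario, by partial minimization. Thus $K$ counts only the variables which couple the scenarios.

\begin{remark}[Convexity of the target set is necessary]
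Suppose that a licorm $\rho(X)=\chi(\P_X)$ on $\Lbb^p$ is a pointwise limit of convex lifts on $[0,1]$-valued variables. Each lift is an infimum of affine functions of the law. So $\chi$ is concave on laws carried by $[0,1]$, and then on all laws by coherence and continuity. Let $R$ consist of all $r\in\Pcal(\R_+)$ with unit mean, $\mathcal M_q(r)<+\infty$ and $\chi_r\le\chi$. This set is bounded because $\rho$ is Lipschitz, and $\rho=\rho_R$ by \cite[Theorem 4.3]{BBP}. If $r_1,r_2\in R$, any coupling of a law $m$ with $\alpha r_1+(1-\alpha)r_2$ can be written $\alpha\pi_1+(1-\alpha)\pi_2$ with $\pi_i\in\Pi(m_i,r_i)$ for some laws $m_i$. Its value is at most $\alpha\chi(m_1)+(1-\alpha)\chi(m_2)\le\chi(m)$. Hence $R$ is convex, and Assumptions (T) hold for some $L$.
\end{remark}

\section{Finite-dimensional duality formulas}\label{sec:upper}

In this section we restrict \eqref{eq:dual} to a linear space $V$ of potentials, and consider
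\[
\rho_{R,V}(X)\triangleq\inf_{v\in V}\Big\{\E[v^*(X)]+\sigma_R(v)\Big\}.
\]
The map $(v,x)\mapsto v^*(x)+\sigma_R(v)$ is a supremum of linear functions, so $\rho_{R,V}$ is a convex lift of dimension $\dim V$.

\begin{theorem}[A universal space of potentials]\label{thm:upper}
Let $K\ge48\Lambda^{4/3}$. There is a space $V$ of dimension at most $K$ such that, for every $R$ satisfying Assumptions \textnormal{(T)}, the functional $\rho_{R,V}$ is a licorm on $\Lbb^p$ with $\rho_{R,V}\ge\rho_R$, and
\[
\rho_{R,V}(X)-\rho_R(X)\le C\Lambda K^{-3/2}\,\big(\operatorname{ess\,sup}X-\operatorname{ess\,inf}X\big)
\qquad\text{for all }X\in\Lbb^\infty.
\]
\end{theorem}

The proof rests on the following approximation result.

\begin{proposition}[Weighted approximation of convex functions]\label{prop:approx}
For each integer $N\ge1$, there is a space $V$ of continuous functions on $\Ycal$, each dominated by a multiple of $u$, with the following properties. It contains $u$ and the affine functions, its dimension is at most $5\cdot4^N+6N\Lambda$, and for each $g\in\Gcal$ it contains a function $v$ with
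\[
|v-g|\le70\,\Lambda\,8^{-N}u\qquad\text{on }\Ycal.
\]
\end{proposition}

\begin{proof}
Let $M=2^\lambda$ be a power of two with $\Lambda+1\le M\le2\Lambda$. Then $L^p\le2^M$ and $p\le M$. We first note that
\begin{equation}\label{eq:weight}
y\le2y^{-1/M}u(y)\qquad\text{for all }y\in\Ycal\setminus\{0\}.
\end{equation}
This is clear if $y\le2^M$. Otherwise $p>1$, and since $L^q=(L^p)^{q-1}$ and $q-1\ge1/M$, we have $y/u(y)\le(L^p/y)^{q-1}\le(2^M/y)^{1/M}$.

\medskip\noindent\textbf{Step 1 -- Expansion in tent functions.}
Let $J_0\triangleq[0,1]$ and $J_i\triangleq[2^{i-1},2^i]$ for $i\ge1$. For $j\ge0$, cut $J_i$ into $2^j$ equal intervals, and give each of them the \emph{level} $j+\lfloor i/M\rfloor+\lambda+1$. Let $\Fcal_k$ be the family of all intervals of level $k$. They have disjoint interiors, and there are at most $M\sum_{0\le j<k-\lambda}2^j<2^k$ of them.

Let $\psi_I(y)\triangleq\frac12\operatorname{dist}(y,\R\setminus I)$ be the tent of height $|I|/4$ on $I$. By \eqref{eq:weight} and $u\ge1$, we have $|J_i|\le4\cdot2^{-\lfloor i/M\rfloor}u$ on $J_i\cap\Ycal$. Therefore
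\begin{equation}\label{eq:tents}
\sum_{I\in\Fcal_k}\psi_I\le2M2^{-k}u\qquad\text{on }\Ycal.
\end{equation}
Given $g\in\Gcal$, let $\bar g$ be its piecewise affine interpolant at the endpoints of the $J_i$. Successive bisection gives the Faber--Schauder expansion
\[
g=\bar g-\sum_k\sum_{I\in\Fcal_k}c_I\psi_I,
\]
where $c_I$ is the mean slope of $g$ on the right half of $I$ minus its mean slope on the left half. The slopes of $g$ are nondecreasing and lie in $[0,1]$, so $c_I\ge0$ and $\sum_{I\in\Fcal_k}c_I\le1$ for every $k$.

\medskip\noindent\textbf{Step 2 -- Compression of the intermediate levels.}
Let $k=2N+d$ with $0\le d<N$, and let $\mathbb F$ be the field with $Q_d\triangleq2^{N-\lfloor d/2\rfloor}$ elements. As $Q_d^6\ge2^{3N}>|\Fcal_k|$, we may attach to the intervals $I\in\Fcal_k$ distinct polynomials $P_I$ over $\mathbb F$ of degree at most five. Define
\[
\Psi^k_{a,b}\triangleq\sum_{I\in\Fcal_k:\,P_I(a)=b}\psi_I\quad(a,b\in\mathbb F),
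\qquad\qquad
\tilde\psi_I\triangleq\frac1{Q_d}\sum_{a\in\mathbb F}\Psi^k_{a,P_I(a)}.
\]
In $\tilde\psi_I$, the tent $\psi_I$ has coefficient one. Every other tent has a coefficient in $[0,5/Q_d]$, because two of the polynomials agree at no more than five points. By \eqref{eq:tents},
\begin{equation}\label{eq:hash}
0\le\sum_{I\in\Fcal_k}c_I(\tilde\psi_I-\psi_I)\le\frac{10M2^{-k}}{Q_d}\,u=10M\,8^{-N}2^{-\lceil d/2\rceil}u .
\end{equation}

\medskip\noindent\textbf{Step 3 -- The space $V$.}
Put $y_*\triangleq2^{3NM}$. Let $V$ be spanned by the restrictions to $\Ycal$ of the following functions:
\begin{itemize}
\item the weight $u$;
\item the continuous functions which are affine on each $J_i$ and on $[y_*,+\infty)$;
\item the tents of level less than $2N$;
\item the functions $\Psi^k_{a,b}$ with $2N\le k<3N$.
\end{itemize}
Its dimension is at most $1+(3NM+3)+4^N+\frac834^N\le5\cdot4^N+6N\Lambda$. It contains
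\[
v\triangleq\bar g(\min\{\cdot,y_*\})-\sum_{k<2N}\sum_{I\in\Fcal_k}c_I\psi_I-\sum_{2N\le k<3N}\sum_{I\in\Fcal_k}c_I\tilde\psi_I .
\]
The truncation of $\bar g$ costs at most $2\cdot8^{-N}u$ by \eqref{eq:weight}. The intermediate levels cost at most $30M8^{-N}u$ by \eqref{eq:hash}. The omitted levels $k\ge3N$ cost at most $4M8^{-N}u$ by \eqref{eq:tents}. Since $M\le2\Lambda$, the total is at most $70\Lambda8^{-N}u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $N$ be the largest integer with $12\cdot4^N\le K$, and take $V$ from Proposition \ref{prop:approx}. Then $N\ge1$ and $4^N>K/48\ge\Lambda^{4/3}$. Hence $6N\Lambda\le6N2^{-N/2}4^N\le7\cdot4^N$, and $\dim V\le K$.

We have $\rho_{R,V}\ge\rho_R$ by \eqref{eq:weak}. Moreover $\rho_{R,V}$ is finite on $\Lbb^p$, as $u^*$ grows at most like $|x|^p$. It is law-invariant and convex by construction, and monotone because each $v^*$ is nondecreasing. Homogeneity follows from the substitution $v\mapsto\delta v$. Translation invariance follows from the substitution $v(y)\mapsto v(y)+\alpha y$, since all $r\in R$ have unit mean.

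It now suffices to prove the error bound for $0\le X\le1$. Take $g$ from Lemma \ref{lem:dual}, and $v\in V$ with $|v-g|\le\eta u$, where $\eta\triangleq70\Lambda8^{-N}$. The function $\tilde v\triangleq v+\eta u\in V$ satisfies $g\le\tilde v\le g+2\eta u$. So $\tilde v^*\le g^*$ and $\sigma_R(\tilde v)\le\sigma_R(g)+6\eta$, whence $\rho_{R,V}(X)\le\rho_R(X)+6\eta$. We conclude with $8^{-N}\le(48/K)^{3/2}$.
\end{proof}

\section{From convex lifts to low-rank matrices}\label{sec:rank}

We show here that an arbitrary convex lift must approximate certain potentials linearly. The hypothesis is that all these potentials are maximized at a common family of target measures.

\begin{theorem}[Low-rank matrices from convex lifts]\label{thm:rank}
Let $R\subset\Pcal([0,B])$ be a target set. Let $(g_t)_{t\in\mathcal T}\subset\Gcal$ and $(r_s)_{s\in\mathcal S}\subset R$ be finite families such that
\begin{equation}\label{eq:flat}
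\int g_t\dd r_s=\sigma_R(g_t)\qquad\text{for all }(t,s)\in\mathcal T\times\mathcal S,
\end{equation}
and suppose that $r_s\ge\mu_s\delta_{y_s}$ with $\mu_s>0$. If a scenario-wise convex lift $\tilde\rho$ of dimension $K$ satisfies $|\tilde\rho-\rho_R|\le\eps$ on $[0,1]^n$, then there is a matrix $W$ of rank at most $K+2$ with
\[
\big|W_{ts}-\mu_sg_t(y_s)\big|\le4\eps+\frac{2(K+2)B}{n}\qquad\text{for all }(t,s)\in\mathcal T\times\mathcal S.
\]
\end{theorem}

\begin{proof}
Set $\delta\triangleq2\eps+(K+2)B/n$. Step 1 uses the inequality $\tilde\rho\ge\rho_R-\eps$ to attach affine functions on $\R^K$ to each measure. Step 2 uses $\tilde\rho\le\rho_R+\eps$ to attach a point of $\R^K$ to each potential. Step 3 pairs them.

\medskip\noindent\textbf{Step 1 -- Affine functions attached to the measures.}
Let $Y^s_j$ be the average of $F_{r_s}^{-1}$ over $(\frac{j-1}n,\frac jn)$, with $j$ read modulo $n$. For $\alpha=(s,k)\in\mathcal S\times\Z/n\Z$, put $Y_{i\alpha}\triangleq Y^s_{i+k}$. Since $F_{r_s}^{-1}$ is monotone with values in $[0,B]$ and $g_t$ is $1$-Lipschitz, \eqref{eq:flat} gives
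\begin{equation}\label{eq:disc}
\frac1n\sum_ig_t(Y_{i\alpha})\ge\sigma_R(g_t)-\frac Bn .
\end{equation}
Also $\frac1n\sum_ix_iY_{i\alpha}\le\rho_R(x)$ for every $x$, as the left side is the value of a coupling with $r_s$.

Let $D$ be the set of those $\theta$ for which each $\ell_i(\theta,\cdot)$ is finite somewhere on $[0,1]$. It is convex, and nonempty because $\tilde\rho$ is finite on $[0,1]^n$. On $D$, the convex functions
\[
H_{i\alpha}(\theta)\triangleq\inf_{0\le z\le1}\big\{\ell_i(\theta,z)-zY_{i\alpha}\big\}
\]
are less than $+\infty$, and they satisfy $\frac1n\sum_iH_{i\alpha}\ge-\eps$. They are therefore real-valued on $D$, and we extend them by $+\infty$ outside.

For proper convex functions whose domains share a relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained \cite[Theorem 16.4]{Rockafellar}. Applied at the origin, this provides vectors $\lambda_{i\alpha}\in\R^K$ with $\sum_i\lambda_{i\alpha}=0$ and $\sum_iH_{i\alpha}^*(\lambda_{i\alpha})\le n\eps$. The affine functions $a_{i\alpha}(\theta)\triangleq\lambda_{i\alpha}\cdot\theta+b_{i\alpha}$, with $b_{i\alpha}\triangleq-H_{i\alpha}^*(\lambda_{i\alpha})$, then satisfy
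\begin{align}
\ell_i(\theta,z)&\ge zY_{i\alpha}+a_{i\alpha}(\theta)&&\text{for all }\theta\in D\text{ and }z\in[0,1],\label{eq:minor}\\
\frac1n\sum_ia_{i\alpha}(\theta)&\ge-\eps&&\text{for all }\theta\in\R^K.\label{eq:sum}
\end{align}

\medskip\noindent\textbf{Step 2 -- Points attached to the potentials.}
Fix $t\in\mathcal T$ and consider the linear program
\begin{equation}\label{eq:LP}
\max_{\pi\ge0}\bigg\{\frac1n\sum_{i,\alpha}\pi_{i\alpha}\big(g_t(Y_{i\alpha})+b_{i\alpha}\big)\ \text{ s.t. }\ \sum_\alpha\pi_{i\alpha}=1\text{ for all }i,\ \ \sum_{i,\alpha}\pi_{i\alpha}\lambda_{i\alpha}=0\bigg\}.
\end{equation}
It is feasible, since all scenarios $i$ may select the same $\alpha$. There are $n+K$ equality constraints, so an optimal vertex $\pi$ has at most $n+K$ nonzero entries. Hence at most $K$ of its rows are not Dirac masses.

Let $\bar Y_i\triangleq\sum_\alpha\pi_{i\alpha}Y_{i\alpha}$, and let $x_i\in[0,1]$ be the right derivative of $g_t$ at $\bar Y_i$. Only points $\theta\in D$ matter in the infimum defining $\tilde\rho(x)$. Averaging \eqref{eq:minor} against $\pi$ eliminates $\theta$, and gives
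\[
\tilde\rho(x)\ge\frac1n\sum_ix_i\bar Y_i+\frac1n\sum_{i,\alpha}\pi_{i\alpha}b_{i\alpha}.
\]
On the other hand, $x_iy\le x_i\bar Y_i-g_t(\bar Y_i)+g_t(y)$ for all $y\ge0$, so that
\[
\tilde\rho(x)\le\rho_R(x)+\eps\le\frac1n\sum_i\big(x_i\bar Y_i-g_t(\bar Y_i)\big)+\sigma_R(g_t)+\eps .
\]
The difference $\sum_\alpha\pi_{i\alpha}g_t(Y_{i\alpha})-g_t(\bar Y_i)$ vanishes on Dirac rows, and is at most $B$ on the others. So the value of \eqref{eq:LP} is at most $\sigma_R(g_t)+\eps+KB/n$. By linear programming duality, there is a multiplier $\theta_t\in\R^K$ for the last constraint such that the numbers $c_{it}\triangleq\max_\alpha\{g_t(Y_{i\alpha})+a_{i\alpha}(\theta_t)\}$ satisfy
\begin{equation}\label{eq:cbar}
\bar c_t\triangleq\frac1n\sum_ic_{it}\le\sigma_R(g_t)+\eps+\frac{KB}n .
\end{equation}

\medskip\noindent\textbf{Step 3 -- The matrix.}
The residuals $d_{i\alpha}(t)\triangleq c_{it}-a_{i\alpha}(\theta_t)-g_t(Y_{i\alpha})$ are nonnegative. By \eqref{eq:disc}, \eqref{eq:sum} and \eqref{eq:cbar}, they satisfy $\sum_id_{i\alpha}(t)\le n\delta$ for all $\alpha$ and $t$.

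Fix $s\in\mathcal S$. If $n\mu_s<4$, then $0\le\mu_sg_t(y_s)\le4B/n\le2\delta$, and we set $W_{ts}\triangleq0$. Otherwise the set $A_s\triangleq\{j:Y^s_j=y_s\}$ has at least $n\mu_s-2\ge n\mu_s/2$ elements. Consider the $n|A_s|$ pairs $(i,\alpha)$ with $\alpha=(s,k)$ and $i+k\in A_s$. Each $i$ occurs in exactly $|A_s|$ of them. Let $\bar a_s$ be the average of the functions $a_{i\alpha}$ over these pairs. Averaging the residuals in the same way yields
\[
0\le\bar c_t-\bar a_s(\theta_t)-g_t(y_s)\le\frac{n^2\delta}{n|A_s|}\le\frac{2\delta}{\mu_s},
\]
and we set $W_{ts}\triangleq\mu_s(\bar c_t-\bar a_s(\theta_t))$. In both cases the error is at most $2\delta$. Each column of $W$ is a linear function of $(\bar c_t,1,\theta_t)\in\R^{K+2}$, which bounds the rank.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}

We now construct a target set for which no convex lift improves on Theorem \ref{thm:upper} by more than a constant factor.

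\begin{theorem}[Lower bound for all convex lifts]\label{thm:lower}
There is a weakly compact set $R_\Lambda\subset\Pcal([0,2^\Lambda])$ satisfying Assumptions \textnormal{(T)} with the following property. For all $K\ge\Lambda$ and $n\ge1$, every scenario-wise convex lift $\tilde\rho$ of dimension $K$ on $\R^n$ satisfies
\[
\sup_{x\in[0,1]^n}\big|\tilde\rho(x)-\rho_{R_\Lambda}(x)\big|\ge c\,\Lambda K^{-3/2}-\frac{(K+2)2^{\Lambda-1}}{n}.
\]
In particular, $e_K(R_\Lambda)\ge c\,\Lambda K^{-3/2}$ for all $K\ge\Lambda$.
\end{theorem}

Together with Theorem \ref{thm:upper}, this proves \eqref{eq:main}. To obtain a matrix of high rank in Theorem \ref{thm:rank}, we want $g_t$ to have a kink which moves with $t$, and $r_s$ an atom which moves with $s$. Such a pair adds a positive multiple of $|t-s|$ to $\int g_t\dd r_s$, whereas \eqref{eq:flat} requires this integral not to depend on $s$. Potentials are convex and measures are positive, so any further kink and atom add a term of the same sign. The next lemma shows that infinitely many such terms can still cancel the first one.

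\begin{lemma}[An identity for the Takagi function]\label{lem:takagi}
Let $\tau(t)\triangleq2|t|-1$ on $[-1,1]$, denote its iterates by $\tau^k$, and let $T(t)\triangleq\sum_{k\ge0}2^{-k}|\tau^k(t)|$. Then for all $s,t\in[-1,1]$,
\[
|t-s|+\sum_{k\ge0}2^{-k}\big|\tau^k(t)+\tau^k(s)\big|=T(t)+T(s).
\]
\end{lemma}

\begin{proof}
We have $|t-s|+|t+s|=2\max\{|t|,|s|\}=|t|+|s|+\frac12|\tau(t)-\tau(s)|$. Apply this to the pair $(\tau^k(t),\tau^k(s))$, multiply by $2^{-k}$ and sum over $k$. The terms containing differences telescope.
\end{proof}

Up to affine changes of argument and value, $T$ is Takagi's nowhere differentiable function, see \cite{Lagarias}. We next realize each term of the identity by one kink and one atom.

\begin{lemma}[Construction on a single scale]\label{lem:single}
There exist $w\in(0,1)$, an affine map $\zeta\colon[-1,1]\to[1,2]$ of slope $w/20$, and probability measures $\gamma_t,\nu_s$ on $[1,2]$, indexed by $s,t\in[-1,1]$, with the following properties.
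\begin{enumerate}
\item[\textnormal{(a)}] $\E[\nu_s]=3/2$ and $\nu_s\ge\frac w3\delta_{\zeta(s)}$.
\item[\textnormal{(b)}] The restriction of $\gamma_t$ to $\zeta([-1,1])$ is $w\delta_{\zeta(t)}$.
\item[\textnormal{(c)}] The integral $\iint(y-z)_+\dd\gamma_t(z)\dd\nu_s(y)$ does not depend on $s$, and is at least $1/30$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_0\triangleq w$ and $w_k\triangleq2^{-(k-1)/3}w$ for $k\ge1$, where $w$ is chosen so that $\sum_kw_k=1$. Split $[1.4,1.6)$ into consecutive intervals of lengths $w_k/5$. Let $\zeta_k$ be the increasing affine map from $[-1,1]$ onto the middle half of the $k$-th interval. Its slope is $w_k/20$, and we take $\zeta\triangleq\zeta_0$. Let $\xi_0$ and $\eta_0$ be the identity, and let $\eta_k\triangleq\tau^{k-1}$ and $\xi_k\triangleq-\tau^{k-1}$ for $k\ge1$. Define
\[
\gamma_t\triangleq\sum_kw_k\delta_{\zeta_k(\xi_k(t))},\qquad
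\nu^0_s\triangleq\sum_kw_k\delta_{\zeta_k(\eta_k(s))},\qquad
\Phi(t,s)\triangleq\iint(y-z)_+\dd\gamma_t(z)\dd\nu^0_s(y).
\]
We claim that $\Phi$ is the sum of a function of $t$ and a function of $s$. For two atoms with different indices, the sign of $y-z$ does not depend on $(t,s)$, so their contribution has this form. The two atoms of index $k$ contribute
\[
\frac{w_k^3}{20}\big(\eta_k(s)-\xi_k(t)\big)_+=\frac{w_k^3}{40}\Big(|\eta_k(s)-\xi_k(t)|+\eta_k(s)-\xi_k(t)\Big),
\]
and $\sum_kw_k^3|\eta_k(s)-\xi_k(t)|=w^3(T(t)+T(s))$ by Lemma \ref{lem:takagi}. All series converge absolutely, so the claim holds. In particular, $\Phi(t,s)-\Phi(0,s)$ does not depend on $s$.

Two more atoms remove the remaining dependence on $s$. As $0\le\Phi\le0.2$, we have
\[
y^+_s\triangleq1.9-\Phi(0,s)\in[1.7,1.9]\qquad\text{and}\qquad y^-_s\triangleq4.5-\E[\nu_s^0]-y_s^+\in[1,1.4].
\]
Set $\nu_s\triangleq\frac13(\nu_s^0+\delta_{y_s^+}+\delta_{y_s^-})$. Properties (a) and (b) are immediate. The integral in (c) equals $\frac13(\Phi(t,s)+y_s^+-\E[\gamma_t])$, which does not depend on $s$ and is at least $\frac13(1.7-1.6)$.
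\end{proof}

To gain the factor $\Lambda$, we place a copy of this construction on each of $\Lambda$ dyadic scales. The interaction between different scales is cancelled by a symmetrization. We write $\kappa\triangleq w^3/180$ and $\mu_b\triangleq2^{-b}w/9$.

\begin{proposition}[Construction on $\Lambda$ scales]\label{prop:multi}
For $a,b\in\{0,\dots,\Lambda-1\}$ and $s,t\in[-1,1]$, there exist potentials $g_{a,t}\in\Gcal$, measures $r_{b,s}\in\Pcal([0,2^\Lambda])$ with unit mean, and numbers $\omega_t(a,b)\ge0$, with the following properties.
\begin{enumerate}
\item[\textnormal{(i)}] $\int g_{a,t}\dd r_{b,s}=1/2$ and $r_{b,s}\ge\mu_b\delta_{2^b\zeta(s)}$.
\item[\textnormal{(ii)}] The map $s\mapsto\mu_b\,g_{a,t}(2^b\zeta(s))-\kappa\,\omega_t(a,b)(s-t)_+$ is affine on $[-1,1]$.
\item[\textnormal{(iii)}] $\omega_t(a,a)\ge1/90$ and $\sum_b\omega_t(a,b)\le1$.
\end{enumerate}
\end{proposition}

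\begin{proof}
For $a\in\Z$, let $h_{a,t}(y)\triangleq\int(y-2^az)_+\dd\gamma_t(z)$, which belongs to $\Gcal$. For $b\ge0$, let $\nu_{b,s}$ be $\frac232^{-b}$ times the image of $\nu_s$ under $y\mapsto2^by$. This measure has first moment one and mass at most $2/3$. Then
\[
\int h_{a,t}\dd\nu_{b,s}=\Gamma_t(b-a),\qquad\text{where}\quad\Gamma_t(k)\triangleq\frac23\iint(y-2^{-k}z)_+\dd\gamma_t(z)\dd\nu_s(y).
\]
The function $\Gamma_t$ does not depend on $s$. For $k=0$ this is Lemma \ref{lem:single}-(c). For $k<0$ we have $\Gamma_t(k)=0$, and for $k>0$ we have $\Gamma_t(k)=1-\frac232^{-k}\E[\gamma_t]$, because both measures are carried by $[1,2]$. Moreover $\Gamma_t$ is nondecreasing. So $\phi_t(j)\triangleq\Gamma_t(j)-\Gamma_t(j-1)$ defines a probability distribution on $\Z$, carried by the nonnegative integers, with $\phi_t(0)\ge1/45$.

Let $Z,Z'$ be independent with law $\phi_t$, and let $S_t(k)\triangleq\P(Z'-Z\le k)$. As $Z'-Z$ is symmetric and integer-valued,
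\begin{equation}\label{eq:sym}
S_t(k)+S_t(-k-1)=1\qquad\text{for all }k\in\Z.
\end{equation}
The potential $f_{a,t}\triangleq\sum_{j\ge0}\phi_t(j)h_{a-j,t}\in\Gcal$ satisfies $\int f_{a,t}\dd\nu_{b,s}=S_t(b-a)$. We set
\[
g_{a,t}\triangleq\tfrac12\big(f_{a,t}+f_{\Lambda-a,t}\big)
\qquad\text{and}\qquad
r_{b,s}\triangleq\tfrac12\big(\nu_{b,s}+\nu_{\Lambda-1-b,s}\big)+m_b\delta_0,
\]
where $m_b>0$ brings the total mass to one. By \eqref{eq:sym},
\[
4\int g_{a,t}\dd r_{b,s}=\big[S_t(b-a)+S_t(a-b-1)\big]+\big[S_t(a+b-\Lambda)+S_t(\Lambda-1-a-b)\big]=2.
\]
Together with Lemma \ref{lem:single}-(a), this gives (i).

Next, $2^{-b}h_{a',t}(2^b\zeta(s))=\int(\zeta(s)-2^{a'-b}z)_+\dd\gamma_t(z)$ is affine in $s$ whenever $a'\ne b$. For $a'=b$, Lemma \ref{lem:single}-(b) shows that it is affine up to the term $\frac{w^2}{20}(s-t)_+$. So (ii) holds with $\omega_t(a,b)\triangleq\frac12(\phi_t(a-b)+\phi_t(\Lambda-a-b))$, and (iii) follows.
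\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $R_\Lambda$ be the weakly closed convex hull of the measures $r_{b,s}$. Its elements have unit mean and are carried by $[0,2^\Lambda]\subset[0,L^p]$. For $p>1$ they therefore satisfy $\int y^q\dd r\le(L^p)^{q-1}=L^q$. So Assumptions (T) hold for every $p$. By Proposition \ref{prop:multi}-(i), we have $\sigma_{R_\Lambda}(g_{a,t})=1/2$, and \eqref{eq:flat} holds.

Let $\eps$ be the error of $\tilde\rho$ on $[0,1]^n$, which we may assume finite, and set
\[
\Delta\triangleq4\eps+\frac{2(K+2)2^\Lambda}n,\qquad N\triangleq\Big\lceil\frac{360^2(K+3)}\Lambda\Big\rceil,\qquad h\triangleq\frac1{N+1},\qquad d\triangleq\Lambda N.
\]
Apply Theorem \ref{thm:rank} with rows $(a,t)$, where $t\in\{h,\dots,Nh\}$, and columns $(b,s)$, where $s\in\{0,h,\dots,1\}$. For each $b$, take second differences in $s$ of the columns of $W$, and divide by $\kappa h$. This gives a $d\times d$ matrix $A$ of rank at most $K+2$. The second difference of $(s-t)_+$ on the grid is $h\mathbf 1_{\{s=t\}}$, so Proposition \ref{prop:multi}-(ii) yields
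\[
\big|A_{(a,t),(b,s)}-\omega_t(a,b)\mathbf 1_{\{s=t\}}\big|\le\beta\triangleq\frac{4\Delta}{\kappa h}.
\]
Suppose that $\beta\le1/(180\sqrt d)$. Proposition \ref{prop:multi}-(iii) then gives $\operatorname{tr}A\ge d/180$, and the Frobenius norm satisfies $\|A\|_F\le\sqrt d+d\beta\le2\sqrt d$. The trace is at most the sum of the singular values, so by the Cauchy--Schwarz inequality,
\[
\operatorname{rank}A\ge\frac{(\operatorname{tr}A)^2}{\|A\|_F^2}\ge\frac d{360^2}\ge K+3.
\]
This is a contradiction. Since $K\ge\Lambda$, we have $N+1\le CK/\Lambda$, and therefore
\[
\Delta>\frac{\kappa}{720\,(N+1)\sqrt{\Lambda N}}\ge4c\,\Lambda K^{-3/2}
\]
for a suitable absolute constant $c>0$. This is the first assertion. The second follows by taking $\ell_1=\dots=\ell_n=\ell$ and letting $n\to+\infty$.
\end{proof}

\begin{corollary}[Optimal number of auxiliary variables]
For $0<\eps<c/\Lambda$, the least $K$ such that $e_K(R)\le\eps$ for all $R$ satisfying Assumptions \textnormal{(T)} lies between two absolute positive multiples of $(\Lambda/\eps)^{2/3}$.
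\end{corollary}

\begin{proof}
A large enough multiple of $(\Lambda/\eps)^{2/3}$ exceeds $48\Lambda^{4/3}$, so Theorem \ref{thm:upper} gives the upper bound. Conversely, $e_K$ is nonincreasing in $K$, and $e_\Lambda(R_\Lambda)\ge c\Lambda^{-1/2}>\eps$. So any admissible $K$ exceeds $\Lambda$, and Theorem \ref{thm:lower} applies.
\end{proof}

\section{Examples}\label{sec:examples}

We finally place the rate $K^{-3/2}$ between those of two more familiar kinds of approximation.

\subsection{Finitely supported target sets}

The dual problems of \cite[Theorem 5.5]{BBP} are finite-dimensional because all target measures are carried by one finite set. Such targets cannot reach the optimal rate, however the points are chosen.

\begin{proposition}[Lower bound for finite supports]
Let $K\ge\Lambda$, and let $R'$ be a target set whose elements are all carried by a set $S$ of $K$ points. Then $\sup_{0\le X\le1}|\rho_{R'}(X)-\rho_{R_\Lambda}(X)|\ge c\,\Lambda/K$.
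\end{proposition}

\begin{proof}
Denote the supremum by $\eps$. Let $g\in\Gcal$, let $Y$ have a law in $R_\Lambda$, and let $X$ be the right derivative of $g$ at $Y$. The subgradient inequality gives
\[
\E[XY]\le\rho_{R'}(X)+\eps\le\E[XY-g(Y)]+\sigma_{R'}(g)+\eps.
\]
The two target sets can be exchanged in this argument, so $|\sigma_{R_\Lambda}-\sigma_{R'}|\le\eps$ on $\Gcal$.

One of the $\Lambda$ disjoint intervals $2^b\zeta((-1,1))$ contains at most $K/\Lambda$ points of $S$. With $h\triangleq\Lambda/(2K)$, there is thus an interval $(t-h,t+h)\subset(-1,1)$ whose image under $2^b\zeta$ avoids $S$. Replace $g\triangleq g_{b,t}$ by its chord on this image. The resulting function $\hat g\in\Gcal$ dominates $g$ and agrees with it on $S$. Integrating it against $r_{b,t}$ and using Proposition \ref{prop:multi}, we get
\[
\frac12+\frac{\kappa h}{180}\le\sigma_{R_\Lambda}(\hat g)\le\sigma_{R'}(\hat g)+\eps=\sigma_{R'}(g)+\eps\le\frac12+2\eps.\qedhere
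\]
\end{proof}

\subsection{Spectral risk measures and nonconvex formulas}

Let $p=1$, so that $\Ycal=[0,L]$. We use a classical interpolation estimate. If the slope of a convex function increases by $\gamma$ across an open interval $I$, then its chord on $I$ exceeds it by at most $\gamma|I|/4$.

Suppose first that $R=\{r\}$. Take as knots the points $jL/K$ for $0\le j\le K$ and the quantiles $F_r^{-1}(j/K)$ for $0<j<K$. Let $V$ be the space of continuous piecewise affine functions with these knots. Each open cell has length at most $L/K$ and $r$-mass at most $1/K$. So the interpolant $v\in V$ of any $g\in\Gcal$ satisfies $v\ge g$ and $\int(v-g)\dd r\le L/(4K^2)$. By Lemma \ref{lem:dual} and \eqref{eq:weak},
\[
e_{2K}(\{r\})\le\frac{L}{4K^2}.
\]
General convex target sets are thus strictly harder to approximate than spectral risk measures.

Now let $R$ be any set satisfying Assumptions (T). Replace the quantiles by the points at which the slope of $g$ crosses the values $j/K$. The interpolant then satisfies $0\le v-g\le L/(4K^2)$ on $\Ycal$. Restricting \eqref{eq:dual} to piecewise affine potentials with $2K$ free knots therefore gives an error of at most $L/(4K^2)$, with $4K$ real parameters. The knots are now among the variables, and the formula is no longer jointly convex. Theorem \ref{thm:lower} shows that no convex formula with $O(K)$ variables reaches this accuracy for $R_\Lambda$ as $K\to+\infty$.

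\section{Conclusion}

For bounded losses, the duality formula attached to a convex target set can be replaced by a convex formula with about $(p\log L/\eps)^{2/3}$ auxiliary variables, and in general by no smaller one. Convexity has a polynomial price here: for fixed $L$ and $p=1$, about $\eps^{-1/2}$ variables suffice without it. Our constants are far from optimal, and we have counted variables rather than the cost of evaluating $\sigma_R$. Two questions remain open. The first is the sharp rate for unbounded losses under a moment condition. The second is whether the lower bound holds with fewer scenarios than the order $K^{5/2}$ which our proof requires for fixed $\Lambda$.

\end{document}
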